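# CONVERGENCE CONDITIONS FOR ASCENT METHODS: A SIMPLER PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wolfe showed that, for a function with bounded Hessian, an ascent sequence with Curry steps and $\sum\cos^2\theta_n=\infty$ either has values tending to $+\infty$ or has gradients tending to zero along a subsequence. He also showed that, if the function is in addition strongly concave, divergence of the series is necessary and sufficient for convergence to the maximum point. Both theorems are derived here, in full, from one integral identity, with no estimate of the step length and no infinite product.

Wolfe's note [1] settles how nearly perpendicular to the gradient the directions of an ascent method may become before convergence is lost. The proofs I know, his included, work through the length of a step: they show that it cannot be very short, and then convert length into a gain in the function. I wish to point out that the length can be left out altogether. The square of the slope falls at a rate equal to twice the downward curvature per unit of *height* gained, so a bound on the curvature relates the initial slope directly to the gain. The theorems are not new; only a simplification of their proof is offered.

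Let $f$ be a $C^2$ function on $\mathbb R^d$, with Hessian $H$. Following [1], call $f$ *of bounded curvature* if for some $A>0$ all eigenvalues of all the matrices $H(x)$ lie in $[-A,A]$, and *strongly concave* if for some $a>0$ they all lie in $(-\infty,-a]$.

Let $x$ be a point with $\nabla f(x)\ne0$, let $y$ be a unit vector along which $f$ initially increases, and put $g(t)=f(x+ty)$. Then $g'(0)=|\nabla f(x)|\cos\theta$, where $\theta$ is the angle between $y$ and $\nabla f(x)$, and $g''(t)=y^{\mathsf T}H(x+ty)y$. A *Curry step* [2] goes from $x$ to $x^*=x+Ty$, where $T$ is the first positive zero of $g'$. All we shall use of this is that

$$g'\ge0\ \text{ on }[0,T],\qquad g'(T)=0 .$$

A *Curry sequence* $x_0,x_1,\dots$ is an infinite succession of such steps, and $\theta_n$ denotes the angle of the step from $x_n$. In particular $\nabla f(x_n)\neq0$ for every $n$, as is needed in [1] too for $\theta_n$ to be defined. The results to be proved are Theorems 5 and 6 of [1].

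**THEOREM 1.** *Let $\{x_n\}$ be a Curry sequence for a function $f$ of bounded curvature, and suppose that $\sum_n\cos^2\theta_n$ diverges. Then $f(x_n)\to+\infty$ or $\liminf_n|\nabla f(x_n)|=0$.*

**THEOREM 2.** *Let $f$ be strongly concave.*

(a) *It has a maximum value $M$, attained at a point $\bar x$.*

*Suppose further that $f$ is of bounded curvature, and let $\{x_n\}$ be a Curry sequence.*

(b) *If $\sum_n\cos^2\theta_n$ diverges, then $x_n\to\bar x$.*

(c) *If it converges, then $\lim_n f(x_n)<M$ and $\liminf_n|\nabla f(x_n)|>0$.*

*Proofs.* For any Curry step, the fundamental theorem of calculus applied to $(g')^2$ gives

$$|\nabla f(x)|^2\cos^2\theta=g'(0)^2-g'(T)^2=2\int_0^T\bigl(-g''(t)\bigr)\,g'(t)\,dt. \tag{1}$$

The weight $g'$ is nonnegative and has integral $f(x^*)-f(x)$. Hence

$$2a\,[f(x^*)-f(x)]\ \le\ |\nabla f(x)|^2\cos^2\theta\ \le\ 2A\,[f(x^*)-f(x)], \tag{2}$$

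the left half holding when $f$ is strongly concave and the right half when it is of bounded curvature.

If the increasing sequence $f(x_n)$ is bounded, summing the right half of (2) shows that $\sum_n|\nabla f(x_n)|^2\cos^2\theta_n$ converges. When $\sum_n\cos^2\theta_n$ diverges, this forces $\liminf_n|\nabla f(x_n)|=0$, which is Theorem 1.

Now let $f$ be strongly concave. By Taylor's formula,

$$f(x)\le f(z)+\nabla f(z)^{\mathsf T}(x-z)-\tfrac12a|x-z|^2 .$$

Fixing $z$, we see that $f(x)\to-\infty$ as $|x|\to\infty$, and (a) follows. Taking $z=\bar x$, where the gradient vanishes, we get

$$\tfrac12a|x-\bar x|^2\le M-f(x). \tag{3}$$

Suppose from here on that the curvature is also bounded. For $x\ne\bar x$ we have

$$2a\,[M-f(x)]\le|\nabla f(x)|^2\le2A\,[M-f(x)], \tag{4}$$

by two special cases of (2). For the left half, go straight from $x$ to $\bar x$. The slope decreases strictly and ends at zero, so this is a Curry step, and its gain is $M-f(x)$. For the right half, take the Curry step along $\nabla f(x)$, which exists because $g''\le-a$. It has $\theta=0$ and gains at most $M-f(x)$.

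Put $K=A/a$ and $e_n=M-f(x_n)$. Since $x_n\neq\bar x$, the $e_n$ are positive, and they decrease to a limit $e\ge0$. By (2) and (4),

$$K^{-1}e_n\cos^2\theta_n\ \le\ e_n-e_{n+1}\ \le\ Ke_n\cos^2\theta_n. \tag{5}$$

If $e>0$, summing the left half of (5) gives $\sum_n\cos^2\theta_n\le Ke_0/e<\infty$. Divergence of the series therefore implies $e=0$, and then $x_n\to\bar x$ by (3). This is (b).

If the series converges, choose $N$ with $K\sum_{n\ge N}\cos^2\theta_n\le\frac12$. Summing the right half of (5) over $n\ge N$, where $e_n\le e_N$, gives $e_N-e\le\frac12e_N$. Thus $e>0$. So $\lim_n f(x_n)=M-e<M$, and by (4), $|\nabla f(x_n)|^2\ge2ae>0$ for all $n$. This is (c), and the proofs are complete. ∎

The same argument covers steps that stop short. Suppose that the $n$th step has $g'\ge0$ on $[0,T]$ but ends with $g'(T)=\sigma_ng'(0)$, where $0\le\sigma_n\le1$. Then $g'(0)^2-g'(T)^2=(1-\sigma_n^2)\,g'(0)^2$, so (1) and (2) hold with $(1-\sigma_n^2)\cos^2\theta_n$ in place of $\cos^2\theta_n$. Since (3) and (4) concern $f$ alone, both theorems hold for such sequences with the series $\sum_n(1-\sigma_n^2)\cos^2\theta_n$. Steps along which $f$ begins to fall are not covered.

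The closest earlier argument is Wolfe's own, and much of the outline above is his: the inequalities (2) and (4), the two special steps that give (4), and the right half of (5) all occur in [1]. He obtains the right half of (2) by integrating the curvature bound twice to put a parabola under $g$, bounding $T$ from below, and comparing $g(T)$ with the value at the vertex of the parabola. The left half needs a second parabola. Formula (1) replaces all of these steps and yields both halves at once. For (b) he examines the points of accumulation of the sequence, and for (c) he appeals to the theory of infinite products; here each part comes from summing one half of (5).

The convergence of $\sum_n|\nabla f(x_n)|^2\cos^2\theta_n$ is now usually named for Zoutendijk [3]. Its standard proof for inexact line searches [4, Theorem 3.2], recently formalized by Zhang and Shum [5], also passes through a lower bound on the step length. That proof treats step rules which the present one does not. Lyubich and Maistrovskii [6] developed a general convergence theory for convex functionals in terms of relaxation angles and relaxation factors, and I claim no priority for the remark on short steps, which is in that spirit. The left half of (4) is the inequality associated with Polyak [7], and the deduction of (b) and (c) from (5) is essentially the usual proof of the Abel–Dini theorem on series [8]. Finally, multiplying $g''$ by $g'$ before integrating is the energy integral of mechanics, by which one finds a stopping distance without finding the stopping time. The device is very old, although I have not seen it used to prove these theorems.
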